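# Optimal Factor Volatility Estimation Under Endogenous Trading Times via Combining Closing Prices and Intraday Trades

Claude

*Autonomous unpublished manuscript*

Whether an asset trades at a given moment depends on what prices have been doing. The resulting selection bias does not average out across assets, so it obstructs the pooling of their trades. We show that synchronized closing prices remove this obstacle. We consider $p$ assets in a matrix factor model with pervasive constant loadings, independent microstructure noise, and a constant idiosyncratic covariance under which the assets form two uncorrelated groups. The trading intensities are unknown and may depend on all past prices and trades, provided they stay between two constant multiples of $n$, where $1\le n\le p$. We estimate the daily factor volatility matrices, up to a common rotation, at the rate $(np)^{-1/4}$. This rate is optimal even for exogenous Poisson trading, and $n$ may stay bounded. Under mixing and nondegeneracy conditions, unknown loadings are learned from the closing prices of slightly more than $\log^2p$ later days. Opening prices cannot replace closing prices. If $n\le(\log p)/2$, every estimator based on the opening prices and trades of a day has worst-case error at least of order $e^{-n}/\log p$, even with known loadings and no noise. Finally, a nondegenerate vector autoregression fitted to our estimates over $o(\sqrt{np})$ days is asymptotically equivalent to one fitted to the true factor volatilities.

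KEY WORDS: Endogenous sampling; Factor model; Minimax rate; Nonsynchronized trading; Replicating portfolio; Selection bias.

## 1. INTRODUCTION

Intraday prices measure the volatility of a single day, and a time series of days reveals its dynamics. Tao, Wang, Yao, and Zou (2011) brought the two together for a large number of assets. They estimated daily volatility matrices, reduced them to small factor volatility matrices, and fitted a vector autoregressive (VAR) model to the latter. They reduced the matrices rather than the prices because different assets trade at different times.

Later work has treated pervasive factors. With $n$ observations per asset and day, the leading error is of order $n^{-1/2}$ without microstructure noise (Aït-Sahalia and Xiu 2017; Kong 2018) and $n^{-1/4}$ with noise (Kim, Liu, and Wang 2018), up to logarithms. Such daily estimates are the input of the dynamic models of Kim and Fan (2019) and Yuan et al. (2026). One may hope to do better, since all $np$ trades carry information on the same few factors. Bollerslev, Meddahi, and Nyawa (2019) used the cross-section to reduce noise. For fixed $p$, exogenous times and $n\to\infty$, Bibinger et al. (2014) found that the efficient asymptotic variance is proportional to $p^{-1/2}$ under perfect correlation. They mentioned endogenous times as an open direction.

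Endogenous times have been studied mainly for a fixed number of assets, each traded ever more often (Fukasawa 2010; Hayashi and Yoshida 2011; Li et al. 2014; Koike 2016). Kong, Liu, and Wu (2025) allowed price-dependent durations in a large panel, with bounds governed by the durations of the individual assets. For rarely traded assets the problem is known as sample selection bias. It is usually handled by specifying a selection equation (Gatzlaff and Haurin 1997; Korteweg and Sorensen 2010).

A small example shows the difficulty. Let the log prices be $X_i=F+Z_i$, with independent standard Brownian motions $Z_i$. Let asset $i$ trade at rate 2 while $Z_i>0$ and at rate 1 otherwise, and let $\tau_i$ be its first trading time. Then, for $t<1$,

$$E\{Z_i(\tau_i)\mid\tau_i=t\}\sim\tfrac23\sqrt{t/(2\pi)}\quad(t\downarrow0),\qquad E\{Z_i(1)-Z_i(\tau_i)\mid\tau_i=t\}=0.$$

The average return since the open, over the assets trading near $t$, is thus biased for $F(t)-F(0)$, however large $p$ is. When trading also reacts to $F$, the bias can be as rough as $F$ and be mistaken for volatility. The second identity, in contrast, holds for every stopping time. Returns measured from a trade to the close are free of selection bias.

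This article builds an optimal estimator on that asymmetry. We estimate the factor path from trade-to-close returns in one group of assets. In a second group we construct a hypothetical portfolio that is adjusted only at observed trades and liquidated at the close. Its gain approximates $\int F\,dF^T$, and Itô's formula then gives the volatility. The trading intensities are never estimated. Under Conditions (A1)–(A5) below, the error is of order $(np)^{-1/4}$ for $1\le n\le p$, so endogeneity costs nothing in rate. When $p/n\to\infty$, this is smaller than the error $n^{-1/2}$ of observing the factor exactly on a grid of $n$ times. We also prove a converse. For bounded $n$ and known loadings, replacing the day's closing prices by its opening prices slows the best rate from $p^{-1/4}$ to $1/\log p$ or worse.

Several ingredients are borrowed. Replicating variance by dynamic trading goes back to Neuberger (1994). Instrumenting estimated loadings by estimates from other dates is done by Jegadeesh et al. (2019). Our portfolio update is a coordinate descent step as in Leventhal and Lewis (2010), except that the market chooses the coordinate and the target moves. Our repeated correction for loading errors is in the spirit of the higher-order corrections of Robins et al. (2008).

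Section 2 constructs the estimator, and Section 3 states the theory. Section 4 gives examples and Section 5 concludes. The Appendix contains the proofs.

## 2. METHODOLOGY

### 2.1 Price Model and Observed Data

Time is measured in days. The log prices of $p$ assets satisfy

$$X(t)=X(0)+AF(t)+Z(t),\qquad dF(t)=\mu_t\,dt+\sigma_t\,dW_t.\tag{1}$$

Here $F$ has a fixed known dimension $r$, the $p\times r$ loading matrix $A$ has rows $a_i^T$, and $Z$ is a Brownian motion with covariance $\Sigma_0$, independent of $F$. The integrated volatility matrix of day $\ell$ is

$$\Sigma_x(\ell)=A\Sigma_f(\ell)A^T+\Sigma_0,\qquad\Sigma_f(\ell)=\int_{\ell-1}^{\ell}\sigma_t\sigma_t^T\,dt,\qquad\ell=1,\dots,L.\tag{2}$$

This is the matrix factor model of Tao et al. (2011). We take the loadings to be pervasive, whereas they took them to be sparse.

Asset $i$ trades with intensity $\lambda_i(t)$. Precisely, let $\Pi_i$ be a unit rate Poisson process on $(0,\infty)^2$ whose points carry iid noise marks. The asset trades at $t$ if $\Pi_i$ has a point $(t,v)$ with $v\le\lambda_i(t)$. We then observe $t$ and $Y_i(t)$ below, where $\varepsilon_i(t)$ is the mark. We also observe a noisy closing price of every asset on every day:

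$$Y_i(t)=X_i(t)+\varepsilon_i(t),\qquad Y_i^c(\ell)=X_i(\ell)+\varepsilon_i^c(\ell).\tag{3}$$

The intensities are of order $n$, which needs to be known only up to a constant factor. Put

$$K=\lceil\sqrt{np}\,\rceil,\qquad S=\lceil\log p\rceil.$$

The assets are divided into two groups $\mathcal I_1$ and $\mathcal I_2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. A matrix inverse or square root that does not exist is replaced by zero.

### 2.2 Loading Estimators

From the days after day $L$, take $S+3$ disjoint blocks of $m+1$ consecutive closes. We call them calibration blocks and index them by $s=-1,0,\dots,S+1$. Let $R_s$ be the $p\times m$ matrix of close-to-close returns in block $s$. Let $U$ contain the $r$ leading orthonormal eigenvectors of $R_{-1}R_{-1}^T$, and set

$$\widehat f_s=p^{-1/2}U^TR_s,\qquad\widehat A_s=R_s\widehat f_s^{\,T}(\widehat f_s\widehat f_s^{\,T})^{-1},\qquad s=0,\dots,S+1.\tag{4}$$

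The rows of $\widehat A_s$ are denoted by $\widehat a_{s,i}^T$. If $A$ is known, we omit this step and take $\widehat A_s=A$.

### 2.3 Factor Path Estimator

Fix a day and relabel it as $[0,1]$. For $w=1,\dots,K-1$, let $J_w$ be the set of assets in $\mathcal I_1$ that trade during $((w-1)/K,w/K]$. Let $\tau_{iw}$ be the first such trade of asset $i$. We estimate the factor return from this interval to the close by the instrumental variable regression

$$\widehat\theta_w=\Big(\sum_{i\in J_w}\widehat a_{0,i}\widehat a_{1,i}^T\Big)^{-1}\sum_{i\in J_w}\widehat a_{0,i}\{Y_i^c(1)-Y_i(\tau_{iw})\}.\tag{5}$$

Let $\widehat F$ be the continuous piecewise linear function with

$$\widehat F(0)=0,\qquad\widehat F\big((w+1)/K\big)=\widehat\theta_1-\widehat\theta_w,\qquad w=1,\dots,K-1.\tag{6}$$

Because of the delay of one interval, $\widehat F(t)$ uses no trade after $t$. It does use the closing prices of $\mathcal I_1$.

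### 2.4 A Replicating Portfolio

Let $\phi:[0,1]\to\mathbb R^r$ be a target factor exposure with $\phi(0)=0$. Let $B$ be a loading matrix for $\mathcal I_2$, with rows $b_i^T$. We define holdings $x(t)\in\mathbb R^{\mathcal I_2}$, starting from $x(0)=0$. Put

$$z(t)=x(t)-B(B^TB)^{-1}\phi(t),\qquad Q=I+BB^T/K.$$

The holdings are constant between trades. When $i\in\mathcal I_2$ trades at $t$, only $x_i$ changes, by

$$\Delta x_i(t)=-\{Qz(t-)\}_i/Q_{ii}.\tag{7}$$

This minimizes $z^TQz=|z|^2+|B^Tx-\phi|^2/K$ over the one coordinate that can be changed. The first term penalizes idiosyncratic risk and the second penalizes exposure error. We denote the resulting holdings by $\mathcal T_B[\phi]$.

Errors in $B$ bias the exposure, so we measure the bias with a new block and hedge it in turn. Let $B_s$ consist of the rows of $\widehat A_s$ in $\mathcal I_2$. Set $\phi_1=\phi$ and

$$x_s=\mathcal T_{B_s}[\phi_s],\qquad\phi_{s+1}=(B_s-B_{s+1})^Tx_s,\qquad s=1,\dots,S.\tag{8}$$

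With $\bar x=\sum_{s=1}^Sx_s$, the gain at the observed prices is

$$G[\phi]=\sum_{i\in\mathcal I_2}\ \sum_{\text{trades }t\text{ of }i}\Delta\bar x_i(t)\{Y_i^c(1)-Y_i(t)\}.\tag{9}$$

For given data, $G$ is linear in $\phi$.

### 2.5 Volatility Estimators and VAR Fitting

Let $e_1,\dots,e_r$ be the unit vectors of $\mathbb R^r$, and let $\widehat F_j$ be the $j$th component of $\widehat F$. Itô's formula suggests the daily estimator

$$\widehat V(\ell)[j,k]=\widehat\theta_{1,j}\widehat\theta_{1,k}-G[\widehat F_je_k]-G[\widehat F_ke_j].\tag{10}$$

With $\widehat\Gamma=(\widehat A_0^T\widehat A_1+\widehat A_1^T\widehat A_0)/(2p)$, define

$$\widehat\Sigma_f(\ell)=\widehat\Gamma^{1/2}\widehat V(\ell)\widehat\Gamma^{1/2},\qquad\widehat\Sigma_x(\ell)=\widehat A_0\widehat V(\ell)\widehat A_0^T.\tag{11}$$

For a fixed order $q$, the model

$$\operatorname{vech}\Sigma_f(\ell)=\alpha_0+\sum_{j=1}^q\alpha_j\operatorname{vech}\Sigma_f(\ell-j)+\xi_\ell\tag{12}$$

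is then fitted to $\widehat\Sigma_f(1),\dots,\widehat\Sigma_f(L)$ by least squares.

## 3. ASYMPTOTIC THEORY

All limits are taken as $p\to\infty$. Both $n$ and $L$ may depend on $p$ or stay fixed. The positive constants $c$ and $C$ do not depend on $p,n,L$.

(A1) We have $A^TA=pI_r$, $\max_i|a_i|\le C$ and $\|\Sigma_0\|\le C$. Moreover, $\sum_{i\in\mathcal I_g}a_ia_i^T\succeq cpI_r$ for $g=1,2$, and $\Sigma_0[i,j]=0$ for $i\in\mathcal I_1$, $j\in\mathcal I_2$.

(A2) For some filtration $(\mathcal C_t)$, $W$ is a Brownian motion and $\mu,\sigma$ are progressively measurable. The variables $\Theta_\ell=\sup_{\ell-1\le t\le\ell}(|\mu_t|+\|\sigma_t\|)$ satisfy $E\Theta_\ell^8\le C$.

(A3) The field $\mathcal C_\infty$, the processes $Z,\Pi_1,\dots,\Pi_p$, and all noise variables are mutually independent. Each noise variable $\varepsilon$ has mean zero and $E\exp(\varepsilon^2/C)\le2$.

(A4) Let $\mathcal F_t$ be generated by $\mathcal C_t$ and by the history up to $t$ of $Z$, the marked processes $\Pi_i$, and the closing noise. Each $\lambda_i$ is $(\mathcal F_t)$-predictable, and

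$$cn\le\lambda_i(t)\le Cn,\qquad1\le n\le p,\qquad\log L\le C\log p.$$

(A5) We have $m/\log p\to\infty$ and $m\le p$. Let $f_s$ be the $r\times m$ matrix of daily factor returns in block $s$. With probability tending to one, $f_sf_s^T\succeq cmI_r$ for all $s$. The total variation distance between the joint law of $\mathcal C_L$ and $(f_s)_s$ and the product of their laws tends to zero.

*Remark 1.* Condition (A1) accommodates a block diagonal $\Sigma_0$, with whole sectors assigned to each group. Condition (A2) allows leverage and rough or discontinuous volatility. Condition (A4) places no smoothness, stationarity or cross-sectional independence requirement on trading. The lower bound in (A5) follows from Chebyshev's inequality if the outer products of the daily factor returns are stationary with nonsingular mean and summable autocovariances. The last part of (A5) holds if the factor model is absolutely regular and the gap between day $L$ and the calibration blocks tends to infinity, however slowly.

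**Theorem 1.** Suppose that (A1)–(A5) hold. There is a random orthogonal matrix $O$, common to all days, such that $d_\ell=\|\widehat\Sigma_f(\ell)-O\Sigma_f(\ell)O^T\|$ satisfies

$$d_\ell=O_P\big((np)^{-1/4}\big)\ \text{ for each }\ell\le L,\qquad\Big(\frac1L\sum_{\ell=1}^Ld_\ell^{4/3}\Big)^{3/4}=O_P\big((np)^{-1/4}\big).$$

For each day, the eigenvalues of $\widehat\Sigma_f(\ell)$ estimate the $r$ largest eigenvalues of $\Sigma_x(\ell)/p$ at the same rate. For any deterministic portfolio $y$ with $|y|^2\le C/p$,

$$y^T\{\widehat\Sigma_x(\ell)-\Sigma_x(\ell)\}y=O_P\big((np)^{-1/4}\big).$$

If $A$ is known, these conclusions hold under (A1)–(A4) with $O=I_r$, and each estimate uses only the trades and closing prices of its own day.

The rate cannot be improved, even when trading is exogenous.

**Theorem 2.** Let $A$ and $\Sigma_0$ be known and satisfy (A1). Let $\lambda_i\equiv n$, let the noise be standard normal, and fix a day $\ell$. There are two factor models with bounded deterministic volatility such that every estimator of the largest eigenvalue of $\Sigma_f(\ell)$, based on all trades and closes, errs by at least $K^{-1/2}/2$ with probability at least $1/4$ under one of them.

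The next theorem shows that under endogenous trading it matters at which end of the day the synchronized prices are observed.

**Theorem 3.** Let $r=1$, $a_i=1$, $\Sigma_0=I_p$ and $1\le n\le(\log p)/2$. Suppose that the data consist of the exact opening prices $X(0)$ and all trades in $(0,1]$, with or without noise. Put

$$\delta=\frac{e^{-n}}{500\log p}.$$

There are two models satisfying (A1)–(A4), with $n/2\le\lambda_i\le2n$, in which $\Sigma_f(1)$ equals $1$ and $(1+\delta)^2$, respectively, and the total variation distance between the laws of the data tends to zero. Hence every estimator of $\Sigma_f(1)$ errs by at least $\delta$ with probability at least $1/2-o(1)$ under one of them.

*Remark 2.* Take $n$ bounded and $A$ known. Daily prices alone give one draw of the day's factor return, so they cannot estimate its volatility consistently. Opening prices and trades allow at best a logarithmic rate. Closing prices and trades allow the rate $p^{-1/4}$. We do not claim that the bound of Theorem 3 is attained, and it does not cover estimators that use trades from later days.

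We turn to the low-frequency dynamics.

**Theorem 4.** Suppose that (A1)–(A5) hold, $L\to\infty$ and $L=o(\sqrt{np})$. Suppose also that the sample second moment matrix of the regressors in (12) converges in probability to a nonsingular matrix. Let $\widehat\alpha_j$ and $\widetilde\alpha_j$ be the least squares estimators computed from $\widehat\Sigma_f(\ell)$ and from $O\Sigma_f(\ell)O^T$, respectively. Then

$$L^{1/2}(\widehat\alpha_j-\widetilde\alpha_j)=o_P(1),\qquad j=0,\dots,q.$$

*Remark 3.* For noisy data, the corresponding result of Tao et al. (2011, Theorem 3) needs at least $L=o(n^{1/3})$, and its condition becomes stricter as $p$ grows. Here more assets permit more days, even for bounded $n$. The two results are not nested, since their assumptions on the loadings and the data differ.

## 4. EXAMPLES

We give three trading rules covered by (A4). In each, the $g_i$ are unknown measurable functions with values in $[c,C]$.

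*Trading on own gains and losses.* Let $t_i^-$ be the last trading time of asset $i$ before $t$, and take $\lambda_i(t)=ng_i\big(t,X_i(t)-Y_i(t_i^-)\big)$. This includes a reluctance to sell at a loss, and an asset-specific intraday pattern.

*Trading on market moves.* Take $\lambda_i(t)=ng_i\big(F(t)-F(t-h)\big)$ for any $h>0$, however small. The composition of the traded assets then changes as fast as the factor and may be correlated with the loadings.

*Mutual excitation.* Let $\lambda_i(t)/n$ be $g_i$ applied to a weighted count of the recent trades of all assets. This gives a nonlinear Hawkes process.

The same estimator applies to all three rules. These examples illustrate the scope of the theory; we report no numerical study.

## 5. CONCLUSIONS

Under (A1)–(A5), daily closing prices allow the trades of a large market to be pooled as effectively, in rate, as if their times were exogenous. With sparse trading, a day's opening prices and trades do not allow this. Combining low-frequency and high-frequency data can therefore be necessary for estimating volatility at a polynomial rate, in addition to being useful for modeling its dynamics.

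Our proofs require exactly synchronized closes, constant loadings, two groups with uncorrelated idiosyncratic parts, and noise that is centered given that a trade occurs. Unknown loadings are calibrated on later days, so the estimator is then retrospective. We have not obtained a limit distribution, treated $n>p$, or determined how far later trades can substitute for a close.

## APPENDIX: PROOFS OF THEOREMS

Constants may change from line to line, and $\|\cdot\|_{L^q}$ denotes the $L^q$ norm of a random variable. By (A4), $n\le K\le p$ and $np\le K^2\le4np$. We begin with four lemmas. The first describes the loading estimators.

**Lemma A.1.** Fix $\epsilon>0$. After changing the underlying law by $o(1)$ in total variation, and the $\widehat A_s$ on an event of probability $o(1)$, the following holds. There are a field $\mathcal H$ independent of $\mathcal F_L$ and an $\mathcal H$-measurable $r\times r$ matrix $H$ with singular values in $[1/2,1]$ such that, conditionally on $\mathcal H$ and with $\widetilde A=AH^{-1}$,

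(i) $\widehat A_0,\dots,\widehat A_{S+1}$ and $\mathcal F_L$ are mutually independent;

(ii) $\max_{s,i}|\widehat a_{s,i}-\widetilde a_i|\le\epsilon$;

(iii) $E|(\widehat A_s-\widetilde A)^Tx|^2\le C|x|^2$ for every $x\in\mathbb R^p$, with $C$ free of $\epsilon$.

*Proof.* Write $R_s=Af_s+D_s$. The matrices $D_s$ are independent of each other, of $\mathcal F_L$ and of $(f_s)_s$. By (A3) and (A5), we may replace $(f_s)_s$ by a copy independent of $\mathcal F_L$. Let $\mathcal H$ be generated by $(f_s)_s$ and $D_{-1}$.

Each $D_s$ is $\Sigma_0^{1/2}$ times a standard Gaussian matrix, plus the difference of two matrices with independent centered sub-Gaussian entries. An $a\times b$ matrix with such entries has norm at most $C(\sqrt a+\sqrt b+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin 2018, Theorem 4.4.5). Denote the rows of $D_s$ by $D_{s,i}$. With probability tending to one,

$$\|D_s\|\le C\sqrt p,\qquad|D_{s,i}|\le C\sqrt m,\qquad f_sf_s^T\succeq cmI_r\qquad\text{for all }s,i.\tag{A.1}$$

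We work on this event. The $(r+1)$th singular value of $R_{-1}$ is at most $\|D_{-1}\|$. Hence $\|(I-UU^T)Af_{-1}\|\le2\|D_{-1}\|$, and so $\|(I-UU^T)A\|\le C\sqrt{p/m}$. Thus $H=p^{-1/2}U^TA$ satisfies $(1-C/m)I_r\preceq H^TH\preceq I_r$.

For $s\ge0$ we have $\widehat f_s=Hf_s+N_s$, where $N_s=p^{-1/2}U^TD_s$ and $\|N_s\|\le C$. With $^+$ denoting the pseudoinverse, $\|\widehat f_s^{\,+}\|\le Cm^{-1/2}$ and

$$\widehat A_s-\widetilde A=(D_s-\widetilde AN_s)\widehat f_s^{\,+}=TD_s\widehat f_s^{\,+},\qquad T=I-p^{-1/2}\widetilde AU^T,\quad\|T\|\le3.\tag{A.2}$$

Matrices of equal rank satisfy $\|M_1^+-M_2^+\|\le2\|M_1^+\|\|M_2^+\|\|M_1-M_2\|$ (Wedin 1973). Therefore $\|\widehat f_s^{\,+}-(Hf_s)^+\|\le C/m$, and row $i$ of (A.2) equals $D_{s,i}(Hf_s)^++O(m^{-1/2})$. Given $\mathcal H$, the first term exceeds $\epsilon/2$ in norm with probability at most $2re^{-c\epsilon^2m}$. A union bound gives (ii) with probability tending to one.

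We now make the modification. If an $\mathcal H$-measurable part of (A.1) fails, put $H=I_r$ and $\widehat A_s=A$ for all $s$. Otherwise put $\widehat A_s=\widetilde A$ for each $s$ at which (A.1) or (ii) fails. Given $\mathcal H$, the modified $\widehat A_s$ depends only on $D_s$, which proves (i). By (A.2),

$$|(\widehat A_s-\widetilde A)^Tx|^2\le Cm^{-1}|D_s^TT^Tx|^2.$$

Each column of $D_s$ has a covariance matrix of bounded norm, and (iii) follows. ∎

In Lemmas A.2–A.4 we condition on $\mathcal H$ and write $A$ and $F$ for $\widetilde A$ and $HF$. The bounds in (A1) and (A2) persist with new constants, and the normalization $A^TA=pI_r$ is not used. We take $\epsilon$ to be a sufficiently small constant. We consider one day, relabeled $[0,1]$, with $F(0)=0$ and $Z(0)=0$. All bounds are uniform over days.

Let $\mathcal G_t$ be $\mathcal F_t$ enlarged by all the $\widehat A_s$, and by the entire paths $Z_i$ and the closing noise of the assets in $\mathcal I_1$. By (A1) and (A3), $W$ and $(Z_i)_{i\in\mathcal I_2}$ remain Brownian motions in this filtration, and the $\Pi_i$ remain marked Poisson processes. In particular, the trades still have intensities $\lambda_i$. For $(\mathcal G_t)$-progressive $\psi$, the Burkholder–Davis–Gundy and Hölder inequalities give

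$$\Big\|\int_0^1\psi^TdF\Big\|_{L^{8/5}}\le C\Big\|\Theta_\ell\Big(\int_0^1|\psi|^2dt\Big)^{1/2}\Big\|_{L^{8/5}}\le C\Big(E\int_0^1|\psi|^2dt\Big)^{1/2}.\tag{A.3}$$

The path estimator is not adapted to $(\mathcal G_t)$, because it involves $F(1)$. The next lemma isolates this dependence.

**Lemma A.2.** After a modification on an event of probability at most $CKe^{-cK}$, we have $\widehat\theta_w=M_wF(1)-v_w$ for all $w$. Here $M_w$ and $v_w$ are $\mathcal G_{w/K}$-measurable and do not involve $\widehat A_s$ for $s\ge2$. Moreover,

$$E\|M_w-I_r\|^2+E|v_w-F(w/K)|^2+E|\widehat\theta_1-F(1)|^2\le C/K,\qquad E|\widehat\theta_1|^4\le C.$$

*Proof.* Let $\nu_w$ count the points $(t,v)$ of all the $\Pi_i$ with $t$ in the $w$th interval and $v\le Cn$. It is Poisson with mean at most $CK$, and $|J_w|\le\nu_w$.

The set $J_w$ contains every $i\in\mathcal I_1$ that has such a point with $v\le cn$. These events are independent, and their probabilities are at least a constant times $n/K$. We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). It states that a sum of independent positive semidefinite $r\times r$ matrices of norm at most $C$, whose mean has smallest eigenvalue $\kappa$, has smallest eigenvalue below $\kappa/2$ with probability at most $re^{-\kappa/(8C)}$. It follows that

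$$|J_w|\le CK,\qquad\sum_{i\in J_w}a_ia_i^T\succeq cKI_r\tag{A.4}$$

with probability at least $1-Ce^{-cK}$. The event (A.4) is known at time $w/K$. Where it fails, put $M_w=I_r$ and $v_w=F(w/K)$, and redefine $\widehat\theta_w$ accordingly.

On (A.4), Lemma A.1(ii) shows that $\Omega_w=\sum_{J_w}\widehat a_{0,i}\widehat a_{1,i}^T$ satisfies $\|\Omega_w^{-1}\|\le C/K$. The representation holds with

$$M_w=\Omega_w^{-1}\sum_{J_w}\widehat a_{0,i}a_i^T,\qquad v_w=\Omega_w^{-1}\Big\{\sum_{J_w}\widehat a_{0,i}a_i^TF(\tau_{iw})-\zeta_w\Big\},$$

where

$$\zeta_w=\sum_{J_w}\widehat a_{0,i}\{Z_i(1)-Z_i(\tau_{iw})+\varepsilon_i^c(1)-\varepsilon_i(\tau_{iw})\}.$$

To bound $\zeta_w$, enlarge $(\mathcal F_t)$ by the $\widehat A_s$ only. The part involving $Z$ is a stochastic integral with predictable integrands $\widehat a_{0,i}1(i\in J_w,\ \tau_{iw}<t)$. The trade noise is a sum of centered marks with predictable weights. The closing noise is independent of $J_w$. Hence $E|\zeta_w|^2\le CE|J_w|\le CK$. This is the step at which selection bias disappears.

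Next, $M_w-I_r=\Omega_w^{-1}\sum_{J_w}\widehat a_{0,i}(a_i-\widehat a_{1,i})^T$. Lemma A.1(i) and (iii) give

$$E(\|M_w-I_r\|^2\mid\mathcal F_L,\widehat A_0)\le C/K.\tag{A.5}$$

Also,

$$|v_w-F(w/K)|\le\|M_w-I_r\||F(w/K)|+C\sup_{(w-1)/K\le t\le w/K}|F(t)-F(w/K)|+C|\zeta_w|/K.$$

By (A.5) and (A2), each term has second moment at most $C/K$. The same is then true of $\widehat\theta_1-F(1)=(M_1-I_r)F(1)-v_1$.

Finally, $|\widehat\theta_1|\le C\sup_t|F(t)|+C|\zeta_1|/K$. Bound $|\zeta_1|$ by a constant times the sum of $\sup_t|Z_i(t)|+|\varepsilon_i^c(1)|+|\text{mark}|$ over the $\nu_1$ points. The locations of these points are independent of $Z$ and the noise. Minkowski's inequality, applied conditionally on them, gives $\|\zeta_1\|_{L^4}\le C\|\nu_1\|_{L^4}\le CK$. ∎

Call a target $\phi$ admissible if it is $(\mathcal G_t)$-adapted, starts at zero, and is absolutely continuous apart from jumps at the trading times of $\mathcal I_2$. Define

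$$\mathcal E(\phi)=E\Big\{K^{-2}\int_0^1|\phi'|^2dt+\sum_t|\Delta\phi(t)|^2\Big\},\qquad\mathcal N(\phi)=\mathcal E(\phi)+p^{-1}\sup_tE|\phi(t)|^2.$$

The next lemma shows that the portfolio follows its target under every trading rule in (A4).

**Lemma A.3.** Let $B$ be $\mathcal G_0$-measurable with $\max_i|b_i|\le C$ and $B^TB\succeq cpI_r$. For admissible $\phi$, the holdings $x=\mathcal T_B[\phi]$ satisfy

$$\sup_tE|x(t)|^2+E\sum_t|\Delta x(t)|^2+E\int_0^1|B^Tx-\phi|^2dt\le C\mathcal N(\phi).$$

*Proof.* Let $\Psi=z^TQz$ and $u=B^Tz=B^Tx-\phi$. Note that $1\le Q_{ii}\le C$. At a trading time we first apply (7) and then move the target.

Step (7) lowers $\Psi$ by $(Qz)_i^2/Q_{ii}=Q_{ii}|\Delta x|^2$. Let $\mathcal D_t$ be the sum of these decreases up to $t$. Since

$$|Qz|^2=|z|^2+2|u|^2/K+|Bu|^2/K^2\ge c|u|^2/n,$$

the lower bound on the intensities gives

$$E\mathcal D_t=E\int_0^t\sum_{i\in\mathcal I_2}\lambda_i\frac{(Qz)_i^2}{Q_{ii}}\,ds\ge cE\int_0^t|u|^2ds.$$

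The total intensity is at most $CK^2$. Therefore, with sums taken over the trading times $s\le t$ of $\mathcal I_2$,

$$E\int_0^t|u|^2ds+K^{-2}E\sum|u(s-)|^2+E\sum|\Delta x(s)|^2\le CE\mathcal D_t.\tag{A.6}$$

Moving the target by a vector $h$ changes $\Psi$ by $-2h^TMu+h^TMh$, where $M=(B^TB)^{-1}+I_r/K$ and $\|M\|\le C/K$. Just after step (7) we have $|u|\le|u(s-)|+C|\Delta x(s)|$. As $\Psi_0=0$, it follows that

$$\Psi_t+\mathcal D_t\le\frac CK\Big[\int_0^t|\phi'||u|\,ds+\sum|\Delta\phi(s)|\{|u(s-)|+|\Delta x(s)|+|\Delta\phi(s)|\}\Big].$$

The Cauchy–Schwarz inequality and (A.6) yield

$$E\Psi_t+E\mathcal D_t\le C\{\mathcal E(\phi)E\mathcal D_t\}^{1/2}+C\mathcal E(\phi).$$

The same inequality holds when all processes are stopped as $|z|$ first exceeds a given level, and then $E\mathcal D_t$ is finite. Solving it and letting the level grow gives $E\Psi_t+E\mathcal D_t\le C\mathcal E(\phi)$. The lemma follows from (A.6) and $|x|^2\le2\Psi+C|\phi|^2/p$. ∎

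**Lemma A.4.** If $\phi$ is admissible and is a function of $\mathcal F_L$, $\widehat A_0$ and $\widehat A_1$, then

$$\Big\|G[\phi]-\int_0^1\phi(t-)^TdF(t)\Big\|_{L^{8/5}}\le C\mathcal N(\phi)^{1/2}.$$

*Proof.* By Lemma A.1(ii), Lemma A.3 applies to every $B_s$, with a constant that is the same for all small $\epsilon$. The target $\phi_{s+1}$ is admissible and piecewise constant. It satisfies $|\Delta\phi_{s+1}|\le2\epsilon|\Delta x_s|$ and $|\phi_{s+1}|\le2\epsilon\sqrt p\,|x_s|$. For small $\epsilon$, therefore,

$$\mathcal N(\phi_{s+1})\le C\epsilon^2\mathcal N(\phi_s)\le\mathcal N(\phi_s)/4.\tag{A.7}$$

Summing the bounds of Lemma A.3 by Minkowski's inequality gives

$$\sup_tE|\bar x(t)|^2+E\sum_t|\Delta\bar x(t)|^2\le C\mathcal N(\phi).\tag{A.8}$$

Extend all holdings by zero outside $\mathcal I_2$. By (8), the true exposure telescopes:

$$A^T\bar x-\phi=\sum_{s=1}^S(B_s^Tx_s-\phi_s)-\sum_{s=1}^S(\widehat A_{s+1}-A)^Tx_s-\phi_{S+1}.$$

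We bound the terms in $L^2(P\times dt)$. By Lemma A.3 and (A.7), the $s$th term of the first sum has norm at most $C2^{-s}\mathcal N(\phi)^{1/2}$. The holdings $x_s$ depend only on $\mathcal F_L$ and $\widehat A_0,\dots,\widehat A_s$, so they are independent of $\widehat A_{s+1}$. Lemma A.1(iii) therefore gives the same bound for the $s$th term of the second sum. The last term has squared norm at most $p4^{-S}\mathcal N(\phi)\le\mathcal N(\phi)$. Thus

$$E\int_0^1|A^T\bar x-\phi|^2dt\le C\mathcal N(\phi).\tag{A.9}$$

Summation by parts in (9) gives

$$G[\phi]=\int_0^1\bar x(t-)^TA\,dF+\int_0^1\bar x(t-)^TdZ+\bar x(1)^T\varepsilon^c(1)-\sum_{i,t}\Delta\bar x_i(t)\varepsilon_i(t).$$

Apply (A.3) and (A.9) to the first term. The second and fourth terms are terminal values of $(\mathcal G_t)$-martingales, since (7) uses only left limits. In the third term, the closing noise of $\mathcal I_2$ is independent of $\bar x$. By (A.8), each of these three terms has second moment at most $C\mathcal N(\phi)$. ∎

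### Proof of Theorem 1

Since $K\ge\sqrt p$ and $\log L\le C\log p$, the modifications in Lemma A.2 have total probability $o(1)$ over all days.

Let $\bar v$ and $\bar M$ be obtained from $v_w-v_1$ and $M_w-M_1$ by the interpolation (6). They are $(\mathcal G_t)$-adapted, and $\widehat F=\bar v-\bar MF(1)$. Lemma A.2 and (A2) give

$$\sup_tE\{|\bar v(t)-F(t)|^2+\|\bar M(t)\|^2\}\le C/K.$$

The increments of $\bar v$ and $\bar M$ over each grid interval have second moments at most $C/K$. Hence $E\int(|\bar v'|^2+\|\bar M'\|^2)dt\le CK$. Each of the targets $\bar v_je_k$ and $\bar M_{jh}e_k$ is therefore admissible, with $\mathcal N\le C/K+C/p\le C/K$.

Lemma A.4 and (A.3) now give

$$\Big\|G[\bar v_je_k]-\int_0^1F_j\,dF_k\Big\|_{L^{8/5}}+\big\|G[\bar M_{jh}e_k]\big\|_{L^{8/5}}\le CK^{-1/2}.$$

Because $G$ is linear path by path,

$$G[\widehat F_je_k]=G[\bar v_je_k]-\sum_{h=1}^rF_h(1)\,G[\bar M_{jh}e_k].$$

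As $\|F(1)\|_{L^8}\le C$, Hölder's inequality shows that $G[\widehat F_je_k]$ is within $CK^{-1/2}$ of $\int F_j\,dF_k$ in $L^{4/3}$. By the second and fourth moment bounds of Lemma A.2, $\widehat\theta_1\widehat\theta_1^T$ is within the same distance of $F(1)F(1)^T$. Itô's formula states that

$$[F_j,F_k]_1=F_j(1)F_k(1)-\int_0^1F_j\,dF_k-\int_0^1F_k\,dF_j.$$

Comparing with (10) and returning to the original $A$ and $F$, we obtain

$$\max_{\ell\le L}\big\|\widehat V(\ell)-H\Sigma_f(\ell)H^T\big\|_{L^{4/3}}\le CK^{-1/2}.\tag{A.10}$$

Let $\Gamma=\widetilde A^T\widetilde A/p=(HH^T)^{-1}$. Apply Lemma A.1 to the two terms of

$$\widehat A_0^T\widehat A_1-\widetilde A^T\widetilde A=\widehat A_0^T(\widehat A_1-\widetilde A)+(\widehat A_0-\widetilde A)^T\widetilde A.$$

This gives $\widehat\Gamma-\Gamma=O_P(p^{-1/2})$. The same bound holds for the square roots, since $\Gamma\succeq I_r$. The matrix $O=\Gamma^{1/2}H$ is orthogonal, and

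$$d_\ell\le O_P(1)\|\widehat V(\ell)-H\Sigma_f(\ell)H^T\|+O_P(p^{-1/2})\|\Sigma_f(\ell)\|,$$

with $O_P$ terms common to all days. Both bounds on $d_\ell$ follow from (A.10), (A2) and $K\le p$.

The eigenvalue statement follows from Weyl's inequality and $\|\Sigma_0\|\le C$. For the portfolio statement, use (A.10) together with $\widehat A_0^Ty=\widetilde A^Ty+O_P(p^{-1/2})$, $|\widetilde A^Ty|\le C$ and $y^T\Sigma_0y\le C/p$.

If $A$ is known, Lemma A.1 holds trivially with $H=I_r$, and (A5) is not needed. ∎

### Proof of Theorem 2

The argument adapts the familiar lower bound for one noisy diffusion (Gloter and Jacod 2001). Let the factors be independent Brownian motions. The first has variance $\vartheta\in\{1,1+h\}$ on day $\ell$ and variance 1 on other days, where $h=K^{-1/2}$. The others have variance $1/2$. The largest eigenvalue of $\Sigma_f(\ell)$ is then $\vartheta$.

Reveal $Z$, the trading times, the other factors, and the increments of $F_1$ outside day $\ell$. Reveal also its increments over $K$ equal subintervals of that day. These contribute $K\{h-\log(1+h)\}/2\le Kh^2/4$ to the Kullback–Leibler divergence.

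Given what has been revealed, the remaining informative data are noisy values of Brownian bridges. They have law $N(0,I+\vartheta\Xi)$, where

$$E\operatorname{tr}\Xi\le\frac{n\sum_ia_{i1}^2}{4K}\le\frac K4.$$

If $\gamma_j$ are the eigenvalues of $\Xi$, their conditional divergence is at most

$$\frac{h^2}4\sum_j\Big(\frac{\gamma_j}{1+\gamma_j}\Big)^2\le\frac{h^2}4\operatorname{tr}\Xi.$$

The total divergence is at most $5/16$. By Pinsker's inequality, the total variation distance is below $1/2$. The probabilities of erring by at least $h/2$ under the two models therefore sum to at least $1/2$. ∎

### Proof of Theorem 3

Adding independent noise cannot increase total variation, so we assume there is none. In the first model, $F=W$ and $\lambda_i\equiv n$. In the second, $F=(1+\delta)W$, and we choose intensities that imitate the first model conditionally on $W$.

*Construction.* Let $\varphi_v$ be the $N(0,v)$ density. Fix $W$ and an asset, and let $s$ be its last trading time, or $0$ if it has not traded. Describe its next trade by the time $t$ and by

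$$z=X_i(t)-X_i(s)-(1+\delta)(W_t-W_s).$$

In the first model, $(t,z)$ has the subprobability density

$$k_t(z)=ne^{-n(t-s)}\varphi_{t-s}\{z+\delta(W_t-W_s)\},\qquad s<t\le1.$$

In the second model, $z=Z_i(t)-Z_i(s)$. Define

$$\widetilde\rho_t(z)=\varphi_{t-s}(z)-\int_s^t(k_u*\varphi_{t-u})(z)\,du=\varphi_{t-s}(z)-\int_s^tne^{-n(u-s)}\varphi_{t-s}\{z+\delta(W_u-W_s)\}\,du.$$

Let $\Lambda_t(z)=k_t(z)/\widetilde\rho_t(z)$ where this ratio is defined and lies in $[n/2,2n]$, and let $\Lambda_t(z)=n$ elsewhere. Until the next trade, put $\lambda_i(t)=\Lambda_t\{Z_i(t)-Z_i(s)\}$. This uses $W$ only up to time $t$, so (A4) holds.

*The truncation is rarely active.* By Lévy's modulus of continuity, with probability tending to one,

$$|W_u-W_s|\le4\sqrt{(t-s)\log p}\qquad\text{whenever }0\le s\le u\le t\le1,\ t-s\ge p^{-3}.$$

Fix such a path. Suppose that $t-s\ge p^{-3}$ and $|z|\le4\sqrt{(t-s)\log p}$. For $s\le u\le t$,

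$$\Big|\log\frac{\varphi_{t-s}\{z+\delta(W_u-W_s)\}}{\varphi_{t-s}(z)}\Big|\le(16\delta+8\delta^2)\log p\le\frac{e^{-n}}{20}.$$

These density ratios are thus within $e^{-n}/10$ of one. It follows that $\widetilde\rho_t(z)$ and $k_t(z)/n$ both lie between $0.9$ and $1.1$ times $e^{-n(t-s)}\varphi_{t-s}(z)$. Hence $\Lambda_t\widetilde\rho_t=k_t$ at all such $(t,z)$.

For $t-s\ge p^{-3}$, each normal density appearing in $k_t$ or $\widetilde\rho_t$ has mass at most $p^{-4}$ outside this range of $z$. Write $\|\cdot\|_1$ for the norm in $L^1(dz)$. Then $\|\Lambda_t\widetilde\rho_t-k_t\|_1$ is at most $5np^{-4}$ for $t-s\ge p^{-3}$, and at most $5n$ otherwise. Consequently,

$$\int_s^1\|\Lambda_t\widetilde\rho_t-k_t\|_1\,dt\le10np^{-3}.\tag{A.11}$$

*Comparison of the laws.* In the second model, let $\rho_t$ be the density of $Z_i(t)-Z_i(s)$ on the event of no trade in $(s,t]$. The next trade has density $\Lambda_t\rho_t$. The strong Markov property at that trade gives

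$$\rho_t=\varphi_{t-s}-\int_s^t(\Lambda_u\rho_u)*\varphi_{t-u}\,du.$$

Put $\eta(t)=\int_s^t\|\Lambda_u\rho_u-k_u\|_1du$. Convolution with a density does not increase the $L^1$ norm, so $\|\rho_t-\widetilde\rho_t\|_1\le\eta(t)$. By (A.11),

$$\eta(t)\le2n\int_s^t\eta(u)\,du+10np^{-3}.$$

Gronwall's inequality and $e^{2n}\le p$ yield $\eta(1)\le10np^{-2}$. Uniformly in $s$, this bounds the total variation distance between the two laws of the next trade, including the outcome that there is none.

Couple the two models trade by trade. In the first model an asset requires $n+1$ such steps on average. Given $W$, the assets are independent in both models. The coupling therefore fails with probability at most $10n(n+1)/p=o(1)$. Since $W$ has the same law in both models, averaging over it proves the total variation claim. The two values of $\Sigma_f(1)$ differ by more than $2\delta$, which gives the last assertion. ∎

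### Proof of Theorem 4

By (A2), $L^{-1}\sum_\ell\|\Sigma_f(\ell)\|^4=O_P(1)$. Theorem 1 and Hölder's inequality give, for each fixed lag $j$,

$$\frac1L\sum_\ell d_\ell\{1+\|\Sigma_f(\ell+j)\|\}=O_P(K^{-1/2}),\qquad\frac1L\sum_\ell d_\ell^2\le\frac1L\Big(\sum_\ell d_\ell^{4/3}\Big)^{3/2}=O_P(L^{1/2}/K),$$

where the sums are restricted to days in $\{1,\dots,L\}$. Both quantities are $o_P(L^{-1/2})$ when $L=o(K)$. Hence all sample moments in the two sets of normal equations differ by $o_P(L^{-1/2})$.

Rotation by $O$ acts on the regressors through a linear map that is bounded and has a bounded inverse. The second moment matrix of the rotated true regressors therefore has an inverse of order $O_P(1)$, and $\widetilde\alpha_j=O_P(1)$. Solving the normal equations completes the proof. ∎

## REFERENCES

Aït-Sahalia, Y., and Xiu, D. (2017), "Using Principal Component Analysis to Estimate a High Dimensional Factor Model With High-Frequency Data," *Journal of Econometrics*, 201, 384–399.

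Bibinger, M., Hautsch, N., Malec, P., and Reiss, M. (2014), "Estimating the Quadratic Covariation Matrix From Noisy Observations: Local Method of Moments and Efficiency," *The Annals of Statistics*, 42, 1312–1346.

Bollerslev, T., Meddahi, N., and Nyawa, S. (2019), "High-Dimensional Multivariate Realized Volatility Estimation," *Journal of Econometrics*, 212, 116–136.

Fukasawa, M. (2010), "Realized Volatility With Stochastic Sampling," *Stochastic Processes and Their Applications*, 120, 829–852.

Gatzlaff, D. H., and Haurin, D. R. (1997), "Sample Selection Bias and Repeat-Sales Index Estimates," *Journal of Real Estate Finance and Economics*, 14, 33–50.

Gloter, A., and Jacod, J. (2001), "Diffusions With Measurement Errors. I. Local Asymptotic Normality," *ESAIM: Probability and Statistics*, 5, 225–242.

Hayashi, T., and Yoshida, N. (2011), "Nonsynchronous Covariation Process and Limit Theorems," *Stochastic Processes and Their Applications*, 121, 2416–2454.

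Jegadeesh, N., Noh, J., Pukthuanthong, K., Roll, R., and Wang, J. (2019), "Empirical Tests of Asset Pricing Models With Individual Assets: Resolving the Errors-in-Variables Bias in Risk Premium Estimation," *Journal of Financial Economics*, 133, 273–298.

Kim, D., and Fan, J. (2019), "Factor GARCH-Itô Models for High-Frequency Data With Application to Large Volatility Matrix Prediction," *Journal of Econometrics*, 208, 395–417.

Kim, D., Liu, Y., and Wang, Y. (2018), "Large Volatility Matrix Estimation With Factor-Based Diffusion Model for High-Frequency Financial Data," *Bernoulli*, 24, 3657–3682.

Koike, Y. (2016), "Quadratic Covariation Estimation of an Irregularly Observed Semimartingale With Jumps and Noise," *Bernoulli*, 22, 1894–1936.

Kong, X.-B. (2018), "On the Systematic and Idiosyncratic Volatility With Large Panel High-Frequency Data," *The Annals of Statistics*, 46, 1077–1108.

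Kong, X., Liu, C., and Wu, B. (2025), "Data Synchronization at High Frequencies," arXiv:2507.12220.

Korteweg, A., and Sorensen, M. (2010), "Risk and Return Characteristics of Venture Capital-Backed Entrepreneurial Companies," *Review of Financial Studies*, 23, 3738–3772.

Leventhal, D., and Lewis, A. S. (2010), "Randomized Methods for Linear Constraints: Convergence Rates and Conditioning," *Mathematics of Operations Research*, 35, 641–654.

Li, Y., Mykland, P. A., Renault, E., Zhang, L., and Zheng, X. (2014), "Realized Volatility When Sampling Times Are Possibly Endogenous," *Econometric Theory*, 30, 580–605.

Neuberger, A. (1994), "The Log Contract," *Journal of Portfolio Management*, 20, 74–80.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), "Higher Order Influence Functions and Minimax Estimation of Nonlinear Functionals," *IMS Collections*, 2, 335–421.

Tao, M., Wang, Y., Yao, Q., and Zou, J. (2011), "Large Volatility Matrix Inference via Combining Low-Frequency and High-Frequency Approaches," *Journal of the American Statistical Association*, 106, 1025–1040.

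Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Wedin, P.-Å. (1973), "Perturbation Theory for Pseudo-Inverses," *BIT*, 13, 217–232.

Yuan, H., Lu, K., Li, L., and Li, G. (2026), "High-Dimensional Autoregressive Time Series Modeling for Realized Volatility Matrices," arXiv:2612.43554.
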